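\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\title{A short proof of the Las Vegas reduction from one-way set reconciliation to error correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Player $A$ holds a string $s$ of length $u$ over the alphabet $[\sigma]$ with $n$ non-zero entries, and player $C$ holds a string $t$ at Hamming distance at most $k$ from $s$. Each string is stored as the list of its non-zero entries. A single message from $A$ must enable $C$ to compute $s$ with no chance of error. Belazzougui (2015) reduced this problem, on the word RAM, to the systematic correction of $k$ errors in strings of length $\Theta(n)$ over an alphabet of size $2^{\Theta(\log\sigma+\log(u/n))}$. Beyond a constant number of uses of the code, his reduction costs $O(\log u)$ bits, $O(n)$ expected time for $A$, and $O(n)$ worst-case time for $C$.

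We give a short, self-contained proof of this theorem. One construction covers all values of the parameters. It uses a single hash function, given by a quadratic polynomial modulo a power of two, and corrects two arrays. It needs no deterministic perfect hashing, no primes and no finite fields. Its probabilistic analysis is a count of colliding triples.
\end{abstract}

\section{Introduction}

Consider two players with similar data. Player $A$ has a string $s[0..u-1]$ over $[\sigma]$ in which $n$ entries are non-zero, and player $C$ has a string $t[0..u-1]$. They know that the strings disagree in at most $k$ positions, and nothing more. In \emph{one-way set reconciliation}, $A$ sends one message, from which $C$ must reconstruct $s$. In database terms, $C$ has an outdated copy of a collection of $n$ key-value pairs.

Player $A$ could send the check symbols of an error correcting code applied to $s$. Treating $s$ as a dense string takes time at least $u$, however, and $u$ may be vastly larger than $n$. The aim is a short message together with a running time governed by $n$.

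We recall some solutions for $\sigma=2$. Minsky, Trachtenberg and Zippel~\cite{MTZ} send $O(k\log u)$ bits and never err, but their receiver has to factor polynomials of degree up to $k$. Cheraghchi and Ribeiro~\cite{CR} obtain fast deterministic decoding with $O(k\log^2u)$ bits. Invertible Bloom lookup tables~\cite{GM} and the later randomized sketches~\cite{BKW,KPW,LXYZ} are short and fast, but have some probability of failure.

Belazzougui~\cite{Bel} proved that recovery with certainty reduces in linear time to ordinary error correction on strings of length $\Theta(n)$, with symbols of $\Theta(\log\sigma+\log(u/n))$ bits. His sender stores $s$ in a two-level hash table in the style of Fredman, Koml\'os and Szemer\'edi~\cite{FKS}. His receiver builds a similar table from $t$ and repairs it in three stages: bucket sizes, second-level hash functions, and cells. The players must find the same perfect hash function for every bucket on which they agree. For this the proof combines a universe reduction, a hash function modulo a prime, and two deterministic hashing algorithms~\cite{Raman,FW}. The range $u\le n^{3/2}$ takes a second construction, which recovers keys by solving quadratic equations over a quadratic extension field. We know of no other proof of the theorem.

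This paper proves the same theorem, in the same model, by a simpler argument (Theorem~\ref{thm:main}). The idea is to \emph{let a cell hold two keys}. There is then no need to search for second-level hash functions. Each key has a bucket and a fingerprint, both given by one global hash function. A bucket addresses its cells by the shortest fingerprint prefix on which no three of its keys agree. Each extra prefix bit doubles the number of cells, but divides by four the probability that a given triple collides. The expected size of the table is therefore bounded by a geometric series. The receiver repairs the array of prefix lengths, and then the cells.

Several ingredients are borrowed. The plan of repairing the layout of a hash table before its contents is from~\cite{Bel}, as are the Reed--Solomon corollary (Theorem~\ref{thm:rs}) and the optimality argument at the end of Section~\ref{sec:red}. Lengthening a hash prefix until nothing overflows is the extendible hashing of Fagin, Nievergelt, Pippenger and Strong~\cite{FNPS}, and Flajolet~\cite{Fla} analysed how the size of its directory depends on the capacity. Using many directories instead of one is also an old idea. We shorten the stored keys by quotienting~\cite{Pagh} with a one-round Feistel permutation, as Arbitman, Naor and Segev do~\cite{ANS}. The hash family is Dietzfelbinger's~\cite{Die}. Our contribution is to show that this combination can replace all the hashing machinery of~\cite{Bel}.

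\section{Preliminaries}

\subsection{Model and Notation}

We keep the conventions of~\cite{Bel}. Thus $[N]=\{0,\dots,N-1\}$ and $\log x=\lceil\log_2\max(x,2)\rceil$. The machine is a word RAM with words of $\Omega(\log u+\log\sigma)$ bits. Addition, subtraction, multiplication, comparisons, shifts and Boolean operations take constant time, and so does drawing a random word. Division is not used. We write $\oplus$ for bitwise exclusive or.

The \emph{keys} of a string $z$ are the positions $x$ with $z[x]\ne0$. Strings of length $u$ are read and written as unordered lists of the pairs $(x,z[x])$, one for each key $x$. Both players know $u$, $\sigma$, $k$, $\log u$ and $\log\sigma$. We assume $n,k\ge1$ and $\sigma\ge2$, since the other cases are trivial.

\subsection{Tools}

A \emph{systematic code} appends to a string $y\in[\Sigma]^n$ a \emph{redundancy} $R(y)$. If the code corrects $k$ errors, then $y$ can be computed from $R(y)$ and any $y'\in[\Sigma]^n$ at Hamming distance at most $k$ from $y$. This is the only property of the code that the reduction uses. We write $r(n,k,\Sigma)$ for the number of bits in $R(y)$, and $t_e(n,k,\Sigma)$ and $t_d(n,k,\Sigma)$ for the encoding and decoding times.

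The following standard fact is needed only for Theorem~\ref{thm:rs}.

\begin{lemma}[\cite{RS,Jus,Gao}]\label{lem:rs}
Let $1\le k\le n$ and $\nu=\log n+2$. There is a systematic Reed--Solomon code for strings in $[2^\nu]^n$ that corrects $k$ errors with $2k\nu$ bits of redundancy, and is encoded and decoded in deterministic time $O(n\,\mathrm{polylog}(n))$.
\end{lemma}

Our hash function is the quadratic case of a construction in~\cite{Die}. We include a proof.

\begin{lemma}\label{lem:hash}
Let $\ell,L\ge1$ and $M=2^{2\ell+L}$, and draw $a,b,c\in[M]$ independently and uniformly. For $q\in[2^\ell]$, let $g(q)$ be the first $L$ bits of the $(2\ell+L)$-bit number
\[
P(q)=(aq^2+bq+c)\bmod M .
\]
Then for any distinct $q_1,q_2,q_3\in[2^\ell]$, the values $g(q_1),g(q_2),g(q_3)$ are independent and uniform.
\end{lemma}

\begin{proof}
Write $P(q)\equiv c_1+c_2(q-q_1)+c_3(q-q_1)(q-q_2)\pmod M$. This change of coefficients is triangular with unit diagonal, so $c_1,c_2,c_3$ are independent and uniform in $[M]$. The value $P(q_j)$ depends only on $c_1,\dots,c_j$, and $c_j$ enters it multiplied by $\prod_{i<j}(q_j-q_i)$. This factor is an odd multiple of $2^v$ for some $v<2\ell$. Hence, given $c_1,\dots,c_{j-1}$, the value $P(q_j)$ is uniform on a residue class modulo $2^v$. Such a class constrains only the last $v$ bits, so $g(q_j)$ is uniform given $c_1,\dots,c_{j-1}$, and these determine the earlier values.
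\end{proof}

\section{The reduction}\label{sec:red}

The sender stores $s$ in two arrays: an array $D_s$ of prefix lengths, which fixes the layout of a hash table, and the table $\beta_s$ itself. He sends the hash function and the redundancies of both arrays. The receiver computes $D_t$ and corrects it to $D_s$. He then stores $t$ in the sender's layout and corrects the result to $\beta_s$.

The parameters are
\[
\mu=\log n,\qquad m=2^\mu,\qquad \ell=\max(1,\log u-\mu),\qquad \lambda=\min(\mu,2\ell).
\]
They satisfy $n\le m\le2n$, $u\le m2^\ell$ and $\ell=\Theta(\log(u/n))$.

\subsection{Sender protocol}

\paragraph{Buckets and fingerprints.}
Take $g$ from Lemma~\ref{lem:hash} with $L=\mu+\lambda$. It is described by $O(\log u)$ bits and evaluated in constant time. Let $g_1(q)$ be the first $\mu$ bits of $g(q)$, and $g_2(q)$ the other $\lambda$ bits. Write a position $x\in[u]$ as $x=p2^\ell+q$, with $p\in[m]$ and $q\in[2^\ell]$. We call $q$ the \emph{tail} of $x$, and define
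\[
\mathrm{bucket}(x)=p\oplus g_1(q),\qquad \mathrm{fingerprint}(x)=g_2(q).
\]
A position is determined by its bucket $i$ and its tail $q$:
\begin{equation}\label{eq:inv}
x=(i\oplus g_1(q))\,2^\ell+q .
\end{equation}

\paragraph{Depths.}
For $0\le d\le\lambda$, a \emph{$d$-collision} of a string $z$ is a set of three keys of $z$ that have the same bucket and the same first $d$ fingerprint bits. The \emph{depth} $D_z[i]$ is the least $d$ for which bucket $i$ contains no $d$-collision of $z$. If there is no such $d$, we put $D_z[i]=\lambda+1$. Call $g$ \emph{good} if
\[
\text{(i)}\ \ \sum_{i\in[m]}2^{D_s[i]}\le2m
\qquad\text{and}\qquad
\text{(ii)}\ \ D_s[i]\le\lambda\ \text{ for all } i .
\]
Player $A$ draws $g$ repeatedly until it is good.

\paragraph{Cells.}
The table has $2m$ cells. Bucket $i$ owns $2^{D_s[i]}$ consecutive cells, starting at $o_i=\sum_{j<i}2^{D_s[j]}$. The \emph{address} of a position in bucket $i$ is $o_i$ plus the number formed by the first $D_s[i]$ bits of its fingerprint. Addresses are defined for all positions in $[u]$, and depend only on $g$ and $D_s$.

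For any string $z$, we fill a table $\beta_z$ as follows. If at most two keys of $z$ have address $j$, then $\beta_z[j]$ lists the pairs $(\text{tail of }x,\ z[x])$ for these keys $x$, in increasing order of tail. Otherwise $\beta_z[j]$ is left empty. Unused slots hold $(0,0)$. By the definition of depth, no three keys of $s$ share an address, so $\beta_s$ contains every key of $s$.

\paragraph{The message.}
Each of $D_z$ and $\beta_z$ has at most $4n$ entries. A cell takes $2(\ell+\log\sigma)$ bits, and a depth, being at most $2\ell+1$, fits in the same space. Pad each array with zeros to $4n$ entries and group the entries in fours. Each array becomes a string of length $n$ over an alphabet of size
\[
\Sigma=2^{8(\ell+\log\sigma)} .
\]
Padding and grouping do not increase Hamming distances. Player $A$ sends $n$, the coefficients of $g$, and the redundancies $R(D_s)$ and $R(\beta_s)$.

\subsection{Receiver protocol}

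If $k\ge n$, player $C$ first replaces $t$ by the all-zero string, which is also within distance $k$ of $s$. In either case $t$ now has at most $2n$ keys. He then does the following.
\begin{enumerate}
\item Compute $D_t$, and use $R(D_s)$ to correct it to $D_s$.
\item Compute $\beta_t$, with the addresses given by $g$ and $D_s$, and use $R(\beta_s)$ to correct it to $\beta_s$.
\item For each bucket $i$ and each pair $(q,v)$ with $v\ne0$ in its cells, output $(x,v)$, where $x$ is given by~\eqref{eq:inv}.
\end{enumerate}

\subsection{Analysis}

We show that the corrections always succeed, that a good $g$ is quickly found, and that the arrays can be built in linear time.

\begin{lemma}\label{lem:local}
For every good $g$, the arrays $D_s$ and $D_t$ differ in at most $k$ entries, and so do $\beta_s$ and $\beta_t$.
\end{lemma}

\begin{proof}
The entry $D_z[i]$ depends only on the characters of $z$ at positions in bucket $i$. The entry $\beta_z[j]$ depends only on the characters of $z$ at positions with address $j$. Each of the at most $k$ positions where $s$ and $t$ disagree has exactly one bucket and one address.
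\end{proof}

\begin{lemma}\label{lem:good}
A random $g$ is good with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $X_d$ be the number of $d$-collisions of $s$. Fix three keys. If two of them have the same tail, they lie in different buckets by~\eqref{eq:inv}. Otherwise, by Lemma~\ref{lem:hash}, their three pairs (bucket, first $d$ fingerprint bits) are independent and uniform on $m2^d$ values. Therefore
\begin{equation}\label{eq:triples}
\mathbb E[X_d]\le\binom n3\frac1{(m2^d)^2}\le\frac m6\,4^{-d}.
\end{equation}
For $0\le d\le\lambda$, at most $X_d$ buckets have depth greater than $d$. Since $2^e=1+\sum_{0\le d<e}2^d$ for every integer $e\ge0$, we get
\[
\sum_{i\in[m]}2^{D_s[i]}\le m+\sum_{d=0}^{\lambda}2^dX_d .
\]
By~\eqref{eq:triples}, the last sum has expectation at most $\frac m6\sum_{d\ge0}2^{-d}=\frac m3$. By Markov's inequality, (i) fails with probability at most $1/3$.

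Condition (ii) fails only if $X_\lambda>0$. If $\lambda=\mu$, this has probability at most $1/6$ by~\eqref{eq:triples}. If $\lambda=2\ell$, it requires three distinct tails with the same value of $g_2$, which has probability at most $\binom{2^\ell}{3}2^{-4\ell}\le1/6$. The total failure probability is at most $1/3+1/6=1/2$.
\end{proof}

\begin{lemma}\label{lem:time}
Let $z$ have at most $2n$ keys. For every $g$, the array $D_z$ can be computed in deterministic time $O(n)$. Given a good $g$ and $D_s$, the same holds for $\beta_z$.
\end{lemma}

\begin{proof}
Buckets and fingerprints both lie in $[m]$, so two passes of counting sort order the keys by bucket and, within each bucket, by fingerprint. Let $f_1\le\dots\le f_h$ be the fingerprints in one bucket. Those with a given prefix are consecutive. Hence the depth is $0$ if $h\le2$, and otherwise it is
\[
1+\max_{1\le j\le h-2}\ (\text{length of the longest common prefix of $f_j$ and $f_{j+2}$}).
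\]
Each such length is the number of leading zeros of the $\lambda$-bit string $f_j\oplus f_{j+2}$. It is read from a table of $2^\lambda\le m$ entries, filled beforehand in time $O(m)$.

To build $\beta_z$, compute the prefix sums $o_i$, count the keys at each address, and write out those whose address has count at most two.
\end{proof}

Together, these lemmas give the theorem of~\cite{Bel}.

\begin{theorem}\label{thm:main}
Let $\Sigma=2^{8(\ell+\log\sigma)}=2^{\Theta(\log\sigma+\log(u/n))}$. Any systematic code that corrects $k$ errors in strings from $[\Sigma]^n$ yields a one-way set reconciliation protocol on the word RAM in which
\begin{itemize}
\item the receiver always outputs $s$;
\item the message has $2\,r(n,k,\Sigma)+O(\log u)$ bits;
\item the sender takes expected time $O(n+t_e(n,k,\Sigma))$;
\item the receiver takes deterministic time $O(n+t_d(n,k,\Sigma))$.
\end{itemize}
If the code has a Las Vegas decoder, the last bound holds in expectation.
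\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}, the receiver obtains $D_s$ and then $\beta_s$. The latter contains every key of $s$ with its value, so Step~3 outputs $s$, in time $O(n)$. The message consists of two redundancies and four numbers of $O(\log u)$ bits. By Lemma~\ref{lem:good}, the sender tries at most two functions $g$ in expectation. By Lemma~\ref{lem:time}, each trial takes time $O(n)$, and so does the construction of each array by either player. The remaining work is two encodings for $A$ and two decodings for $C$.
\end{proof}

Reed--Solomon codes turn the reduction into an explicit protocol.

\begin{theorem}\label{thm:rs}
On the word RAM, one-way set reconciliation can be solved without error using $O(k(\log u+\log\sigma))$ bits and time $O(n\,\mathrm{polylog}(n)(\log u+\log\sigma))$. The time bound is expected for the sender and worst-case for the receiver.
\end{theorem}

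\begin{proof}
If $k>n$, the receiver uses the all-zero string, so we may replace $k$ by $n$. Cut each symbol into $\kappa=\lceil(\log\Sigma)/\nu\rceil$ pieces of $\nu=\log n+2$ bits. For each $j\le\kappa$, apply Lemma~\ref{lem:rs} to the string of $j$-th pieces. The resulting code corrects $k$ errors with $2k\nu\kappa=O(k(\log u+\log\sigma))$ bits of redundancy, in time $O(\kappa n\,\mathrm{polylog}(n))$. Now apply Theorem~\ref{thm:main}.
\end{proof}

We recall in what sense the reduction is optimal, taking $k\le n\le u/2$. A fixed $t$ with $n-k$ keys is at distance $k$ from at least $\binom{u-n+k}{k}(\sigma-1)^k$ strings with $n$ keys, and no two of these can share a message. Every error-free protocol therefore needs $\Omega(k(\log(u/k)+\log\sigma))$ bits. Codes meeting the Gilbert--Varshamov bound~\cite{Gil,Var} have $r(n,k,\Sigma)=O(k(\log(n/k)+\log\Sigma))$. Since $\log u=O(k\log(u/k))$, Theorem~\ref{thm:main} with such a code matches the lower bound up to a constant factor. This statement concerns the message size only, as those codes need not have fast decoders.

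\section{Concluding remarks}

Two keys per cell is the least capacity for which the calculation in Lemma~\ref{lem:good} works. With one key per cell we would count colliding pairs, whose expected number is bounded only by $O(m2^{-d})$. Every value of $d$ would then contribute $\Theta(m)$ to the bound on the table size.

Whether $g$ is good depends on $s$ alone, and Lemmas~\ref{lem:local} and~\ref{lem:time} make no use of randomness. Correctness and the receiver's time bound thus hold even if $t$ is chosen after the message is known. The sender is randomized only in the search for the three coefficients of $g$. A deterministic linear-time search would give the fully deterministic reduction asked for in~\cite{Bel}, and we leave this open.

\end{document}
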